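# On Learning When to Give Up on Long Sequences with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascading bandits with flexible length, the learner chooses in which order to try items and when to give up. The best order depends only on how the success probabilities compare, while the best length depends on their values. We ask what it costs to learn the length when the monotone link from scores to probabilities is unknown. The answer is governed by one explicit number $F$, computed from the rewards and losses, which vanishes exactly when the expected reward is always unimodal in the length. With known scores, an efficient algorithm has regret $\tilde O(\sqrt T+F^{1/3}T^{2/3})$, with only logarithmic dependence on the sequence length. This bound is tight in the worst case, and every choice of rewards and losses with $F>0$ forces regret $\Omega(T^{2/3})$. The same two exponents hold when the scores must be learned too.

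## 1 Introduction

Many systems serve a request by trying candidates one at a time until one succeeds. A payment processor tries routes, for example, and pays for each failure. Such a system must rank the candidates and decide how many are worth trying.

Santara, Gentile, Aggarwal and Li [2021] model this by a cascading bandit in which a first success at position $j$ earns $r_j$, and giving up after $s$ failures yields a loss $\ell_s$. With independent outcomes and a known logistic link, they obtain regret $\tilde O(\sqrt{bT})$ over $T$ rounds with sequences of length at most $b$.

Their Bayes optimal sequence is computed in two steps. The first sorts the items and never uses the link. The second uses the link to compare all lengths, since, as they point out, the expected reward need not be unimodal in the length. This suggests a question: *how much of the link must be learned in order to give up at the right time?* We show that the failure of unimodality determines the answer.

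**Our contribution.** We let the link be an unknown non-decreasing Lipschitz function, and let an adversary choose the items and budgets. We attach to the rewards and losses an *ironing gap* $F\in[0,1]$ and prove three results.

1. With known scores, regret $\tilde O(\sqrt T+F^{1/3}T^{2/3})$ is achievable in polynomial time. The length $b$ and the Lipschitz constant enter the regret only through logarithms (Theorem 1).
2. A matching lower bound holds for every $b\ge2$ and all $T$, already for a constant cost per attempt plus a set-up fee of order $F$. Moreover, each fixed choice of rewards and losses has minimax regret $0$, $\tilde\Theta(\sqrt T)$ or $\tilde\Theta(T^{2/3})$, according to an explicit test (Theorem 2 and Corollary 1).
3. With unknown scores and $n$ items per round in dimension $d$, the exponents remain $1/2$ and $2/3$. For a constant cost per attempt, the regret is $\tilde O(\sqrt{ndT})$ (Theorem 3).

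**Related work.** Cascading bandits go back to Kveton et al. [2015] and Combes et al. [2015]. The dependence on the length has since been sharpened for tabular, linear and logistic models [Vial et al., 2022; Liu et al., 2023, 2024]. The contextual results among these assume a known link.

Kang et al. [2025] study an unknown increasing link when a single arm is played, so that no length is chosen. Kotłowski et al. [2016] study online isotonic regression.

Our forecaster is an instance of the prediction-market construction of Appel and Kosoy [2025]. Our exploration adapts inverse-gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020]. The new part of the analysis shows that the length decision needs accurate forecasts only near certain known probability levels, whose total weight is at most one however long the sequence is. Section 3 compares bounds, and Appendix C gives further credits.

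## 2 Setting and Main Notation

A *profile* is a known pair of sequences
$$1\ge r_1\ge\dots\ge r_b>0\ge\ell_0\ge\ell_1\ge\dots\ge\ell_b\ge-1 .$$
In round $t$ the learner receives a budget $b_t\le b$ and a finite collection $A_t$ of items in the unit ball of $\mathbb R^d$. Both may depend on the past, and distinct items may share a feature vector.

The learner commits to a sequence $J_t$ of $s$ distinct items, where $0\le s\le m=\min\{b_t,|A_t|\}$. These are attempted in order until one succeeds. The reward is $r_j$ if the first success is at position $j$, and $\ell_s$ if there is none. Only the outcomes of attempted items are observed.

### 2.1 Generative model

Given the past, outcomes are independent, and item $x$ succeeds with probability
$$p(x)=\sigma(u^\top x),\qquad \|u\|_2\le1 .$$
The link $\sigma:[-1,1]\to[0,1]$ is unknown, non-decreasing and $L$-Lipschitz, for a known $L\ge2$. Its slope need not be bounded below. We call $u^\top x$ the *score* of $x$.

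The regret $\mathrm{Reg}_T$ is the expected total shortfall against the Bayes optimal sequence of each round. The notation $\tilde O$ hides powers of $\log(LbT)$.

Put
$$a_j=r_j-\ell_j\in(0,2],\qquad c_j=\ell_{j-1}-\ell_j\ge0,\qquad \theta_j=c_j/a_j\in[0,1).$$
Consider a list with success probabilities $p=(p_1,\dots,p_m)$. Let $\tau$ be the position of its first success, or $\infty$ if there is none, and let $S_j=\prod_{i\le j}(1-p_i)=\mathbb P(\tau>j)$. Its first $s$ items have expected reward
$$V_p(s)=\sum_{j\le s}r_jp_jS_{j-1}+\ell_sS_s=\ell_0+\sum_{j\le s}S_{j-1}\,a_j\,(p_j-\theta_j).\tag{1}$$
Thus $\theta_j$ is the *break-even probability* of position $j$.

For $s\ge1$ we also have $V_p(s)=r_1-\sum_{j<s}(r_j-r_{j+1})S_j-a_sS_s$. Sorting by decreasing score minimizes every $S_j$, so it is optimal for every length. This is the ordering rule in Lemma 1 of Santara et al.

For non-increasing $p$, let $s^*$ maximize $V_p$, and write
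$$\Delta(s)=V_p(s^*)-V_p(s),\qquad I(s)=\{j:\ s\wedge s^*<j\le s\vee s^*\}.$$
Here $\wedge$ and $\vee$ denote minimum and maximum.

### 2.2 The ironing gap

Draw the polygonal curve through the points $(\sum_{j\le s}a_j,\sum_{j\le s}c_j)$, $s=0,\dots,b$. Its slopes are the $\theta_j$. Let $\tilde\theta_j$ be the corresponding slopes of its greatest convex minorant. Then
$$0\le\tilde\theta_1\le\dots\le\tilde\theta_b<1,\qquad \sum_{j\le b}a_j\tilde\theta_j=\ell_0-\ell_b\le1.\tag{2}$$
The *ironing gap* is the largest vertical distance between the two curves:
$$F=\max_{0\le s\le b}f_s,\qquad f_s=\sum_{j\le s}a_j(\theta_j-\tilde\theta_j)\in[0,1].$$

**Lemma 1.** *(i) The following are equivalent: $F=0$; $\theta_1\le\dots\le\theta_b$; and $V_p$ is unimodal for every non-increasing $p$.*

*(ii) For every non-increasing $p$ and every $s$,*
$$\sum_{j\in I(s)}S_{j-1}a_j\,|p_j-\tilde\theta_j|\le\Delta(s)+2F .$$

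Part (ii) says that between two nearly optimal lengths, the probabilities lie close, on average, to the known levels $\tilde\theta_j$. Proofs are in the appendices.

## 3 Known Scores

Here the learner sees the scores, so it can sort perfectly and only has to choose the length. The results of this section apply to any black-box scorer.

**The forecaster.** Let $\epsilon=1/(4bT)$ and $\Theta=\{\epsilon,2\epsilon,\dots,1-\epsilon\}$. Let $Z$ be a uniform grid of $[-1,1]$, endpoints included, with spacing at most $\epsilon/L$ and $O(L/\epsilon)$ points. Each $(\vartheta,\zeta)\in\Theta\times Z$ defines two *claims*:

- the lower claim, "$\sigma(z)\ge\vartheta$ for all $z\ge\zeta$";
- the upper claim, "$\sigma(z)\le\vartheta$ for all $z\le\zeta$".

A claim $C$ corrects a forecast $q$ at score $z$ to a value $C(z,q)$. This is $q\vee\vartheta$ for a lower claim with $z\ge\zeta$, it is $q\wedge\vartheta$ for an upper claim with $z\le\zeta$, and it is $q$ otherwise.

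Given a probability vector $w$ on the $N=2|\Theta||Z|$ claims, the forecast at $z$ is the smallest solution in $[\epsilon,1-\epsilon]$ of
$$\hat p=\sum_Cw_C\,C(z,\hat p).\tag{3}$$
A solution exists because the right side is continuous and maps this interval into itself. After outcome $y\in\{0,1\}$, the update is
$$w_C\leftarrow w_C\left(\frac{C(z,\hat p)}{\hat p}\right)^{y}\left(\frac{1-C(z,\hat p)}{1-\hat p}\right)^{1-y}.\tag{4}$$
By (3), the weights still sum to one.

**The planner.** Given forecasts $\hat p_1,\dots,\hat p_m$, set $W_m=0$ and, for $j=m,\dots,1$,
$$H_j=a_j\hat p_j-c_j+(1-\hat p_j)W_j,\qquad W_{j-1}=(H_j)_+,\qquad g_j=(-H_j)_+ .\tag{5}$$
Here $W_j$ is the forecast value of being allowed to continue after $j$ failures. The number $g_j$ is the forecast cost of being forced to make attempt $j$. Put $G_j=g_1+\dots+g_j$.

> **Algorithm 1** (known scores).
>
> **Input:** the profile, $T$, $L$, and $\eta\in(0,1]$. **Init:** $w_C=1/N$ for all claims.
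>
> **For** $t=1,\dots,T$:
> 1. Get $A_t$ and $b_t$. Let $z_1\ge\dots\ge z_m$ be the $m$ largest scores.
> 2. On a copy of $w$, for $j=1,\dots,m$, compute the forecast $\hat p_j$ at $z_j$ and then apply (4) with $y=0$.
> 3. Compute $G_1,\dots,G_m$ from (5).
> 4. Draw $s\in\{0,\dots,m\}$ with $\mathbb P(s\ge j)=\rho_j:=\eta/(\eta+G_j)$. Play the top $s$ items in order.
> 5. Apply (3) and (4) to $w$ for each attempt made, in order.

An attempt is made only after all earlier ones have failed. Hence Step 2 produces exactly the forecasts used in Step 5, and committing to the sequence causes no delay in learning. Equation (3) is piecewise linear, so a round takes one sort and $\mathrm{poly}(b,T,L)$ arithmetic operations.

**Theorem 1.** *For every profile, Algorithm 1 with $\eta=\max\{T^{-1/2},(F/T)^{1/3}\}$ satisfies*
$$\mathrm{Reg}_T=O\Big(\big(\sqrt T+F^{1/3}T^{2/3}\big)\log^2(LbT)\Big),$$
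*where the hidden constant is absolute.*

For the lower bound, define the *fee profile* with fee $\phi\in[0,1/4]$ by
$$\ell_0=0,\qquad \ell_j=-\phi-\frac{j}{4b},\qquad r_j=1+\ell_j\qquad(1\le j\le b).$$
Its ironing gap is $F=\phi(1-1/b)$.

**Theorem 2.** *The following bounds hold for the worst-case regret of any algorithm, even if it knows the scores and observes all outcomes after each round.*

*(i) For all $b\ge2$, $T\ge1$ and $\phi\in[0,1/4]$, the fee profile forces regret $\Omega(\sqrt T+F^{1/3}T^{2/3})$, with an absolute constant.*

*(ii) Every profile with $\ell_b<\ell_0$ forces regret $\Omega(\sqrt T)$, and every profile with $F>0$ forces regret $\Omega(T^{2/3})$. These constants depend on the profile.*

If $\ell_b=\ell_0$, all $\theta_j$ vanish and using the whole budget is optimal. This completes the classification.

**Corollary 1.** *For a fixed profile and known scores, the minimax regret is*
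$$\begin{cases}0&\text{if }\theta_1=\dots=\theta_b=0,\\ \tilde\Theta(\sqrt T)&\text{if }\theta_1\le\dots\le\theta_b\text{ and }\theta_b>0,\\ \tilde\Theta(T^{2/3})&\text{if }\theta_k>\theta_{k+1}\text{ for some }k.\end{cases}$$

In the middle case the learner only needs to know on which side of $\theta_j$ the $j$-th probability lies. In the last case an unprofitable attempt may give access to a profitable one. Weighing the two requires the values of the link over a whole interval.

**Remark 1.** Santara et al. also let the profile vary with $t$. If a fixed profile is multiplied by a varying amount in $(0,1]$, Theorem 1 is unchanged: run the algorithm on the unscaled profile. If the profile varies arbitrarily and is announced each round, the minimax regret is $\tilde\Theta(T^{2/3})$. This is proved at the end of Appendix A.

**Regret bound comparison.** The $\sqrt T$ bounds of Santara et al. [2021] and Liu et al. [2023, 2024] use a known link. Theorem 2 shows that, once give-up losses have $F>0$, such a rate cannot survive an unknown link.

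A generic approach would combine online isotonic regression, whose squared-loss regret has order $T^{1/3}$ [Kotłowski et al., 2016], with a reduction like that of Foster and Rakhlin [2020]. Its natural rate is $\sqrt{T\cdot T^{1/3}}=T^{2/3}$ for all profiles. Theorem 1 replaces this by $\tilde O(\sqrt T)$ whenever $F\le T^{-1/2}$. It does so without a polynomial factor in $b$, even when all $b$ break-even probabilities differ.

## 4 Unknown Scores

Now both $u$ and $\sigma$ are unknown, and $|A_t|\le n$. Let $\kappa\le b$ be the number of distinct values among $\tilde\theta_1,\dots,\tilde\theta_b$.

By Lemma 1, it is enough to describe the link finely near these $\kappa$ values and coarsely elsewhere. Algorithm 2, given in Appendix B, runs exponential weights over such descriptions paired with candidate vectors $u$. Its running time is exponential in general.

**Theorem 3.** *For every profile, Algorithm 2 satisfies*
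$$\mathrm{Reg}_T=O\Big(\big(\sqrt{n(d+\kappa)T}+(n\kappa F)^{1/3}T^{2/3}\big)\log(LbT)\Big).$$

The instances of Theorem 2 have at most $b$ items per round. So for fixed $d$ and $n\ge b$, and any fixed profile with $\ell_b<\ell_0$, the exponent of $T$ is again $1/2$ if $F=0$ and $2/3$ otherwise. We do not claim that the dependence on $n$ and $\kappa$ is optimal.

## 5 Scenarios

The table applies the bounds to four profiles with $b\ge2$, all of which have $\kappa=1$. Two come from the experiments of Santara et al. "Vanilla" has $r_j=1$ and $\ell_j=0$, and "Exponential" has $r_j=2^{1-j}$ and $\ell_j=\frac45 2^{-j}-1$. Logarithms are omitted.

| Profile | $\theta_j$ | $F$ | Known scores (minimax) | Unknown scores (upper bound) |
|---|---|---|---|---|
| Vanilla | $0$ | $0$ | $0$ | $\sqrt{ndT}$ |
| Constant cost, no fee | $\frac1{4b}$ | $0$ | $\sqrt T$ | $\sqrt{ndT}$ |
| Fee $\phi$ | $\frac1{4b}+\phi\mathbf 1\{j=1\}$ | $\phi(1-\frac1b)$ | $\sqrt T+\phi^{1/3}T^{2/3}$ | $\sqrt{ndT}+(n\phi)^{1/3}T^{2/3}$ |
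| Exponential | $\frac4{5\cdot2^j+6}$ | at least $\frac2{29}$ | $T^{2/3}$ | $\sqrt{ndT}+n^{1/3}T^{2/3}$ |

In particular, any fixed positive set-up fee changes the exponent of the regret. The change takes place at a horizon of order $\phi^{-2}$.

## 6 Conclusions

With an unknown link, giving up can be learned at rate $\sqrt T$ exactly when the break-even probabilities never decrease along the sequence. The ironing gap measures the worst-case price of violating this condition. Two questions remain open: the optimal dependence on $n$ and $\kappa$ with unknown scores, and whether the rates of Theorem 3 are attainable efficiently.

## A Appendix

**Proof of Lemma 1.** (i) The gap vanishes exactly when the curve is convex, that is, when its slopes are non-decreasing. In that case $p_j-\theta_j$ is non-increasing, so (1) is unimodal. If instead $\theta_k>\theta_{k+1}$, take a constant $p$ strictly between the two. Then $V_p$ strictly decreases at step $k$ and strictly increases at step $k+1$.

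(ii) Define $\tilde V$ by the last expression in (1), with $\tilde\theta$ in place of $\theta$. It is unimodal, and
$$\tilde V(s)-V_p(s)=\sum_{j\le s}S_{j-1}(f_j-f_{j-1})=\mathbb E f_{\tau\wedge s}\in[0,F].$$
The sum to be bounded is the total variation of $\tilde V$ between $s$ and $s^*$. By unimodality, it is at most
$$2\max\tilde V-\tilde V(s)-\tilde V(s^*)\le2(V_p(s^*)+F)-V_p(s)-V_p(s^*)=\Delta(s)+2F.\qquad\square$$

The next lemma charges the regret of a round only to forecast errors inside $I(s)$.

**Lemma 2.** *Let $p$ be non-increasing, let $\hat p\in[0,1]^m$, and define $W$ and $G$ by (5). Put $e_j=(p_j-\hat p_j)_+$ for $j\le s^*$ and $e_j=(\hat p_j-p_j)_+$ for $j>s^*$. If $W_s=0$, then*
$$\Delta(s)\le\sum_{j\in I(s)}S_{j-1}a_je_j+\mathbb E_\tau G_{\tau\wedge s}-\mathbb E_\tau G_{\tau\wedge s^*}.$$

*Proof.* Backward induction gives $0\le W_j\le a_j$ for $1\le j\le m$. Indeed, for $j\ge2$, $W_j\le a_j$ implies $H_j\le a_j-c_j=r_j-\ell_{j-1}\le a_{j-1}$.

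Since $H_j=W_{j-1}-g_j$, we have
$$a_jp_j-c_j=(a_j-W_j)(p_j-\hat p_j)-g_j+W_{j-1}-(1-p_j)W_j .$$
Multiply by $S_{j-1}$ and sum. The last two terms telescope, so for every $k$,
$$V_p(k)=\ell_0+W_0-S_kW_k+\sum_{j\le k}S_{j-1}(a_j-W_j)(p_j-\hat p_j)-\mathbb E_\tau G_{\tau\wedge k}.$$
Subtract the case $k=s$ from the case $k=s^*$, and use $W_s=0\le W_{s^*}$. $\square$

We now show that the forecaster is accurate around every level simultaneously. Fix $K\ge1$, a parameter used only in the analysis. For an attempt with true probability $p$ and forecast $\hat p$, and for $\alpha\in[0,1]$, define
$$D(\alpha)=\frac{(p-\hat p)^2}{p\vee\hat p}\;\mathbf 1\Big\{|p-\hat p|\ge4\epsilon\ \text{ and }\ |p-\hat p|\ge\frac{|p-\alpha|}K\Big\}.$$

**Lemma 3.** *Let $\Lambda=2^{10}(1+\ln(1/\epsilon))\ln N$. For every fixed $\alpha\in[0,1]$,*
$$\mathbb E\sum_{\text{attempts}}D(\alpha)\le K\Lambda,$$
*where the sum is over all attempts made in the $T$ rounds.*

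*Proof.* Let $C$ be a claim that is true of $\sigma$. At every attempt, $q=C(z,\hat p)$ lies between $\hat p$ and $p$. Write $\mathrm{kl}$ for the Bernoulli relative entropy. The conditional expected increase of $\ln w_C$ is
$$\mathrm{kl}(q,\hat p)+(p-q)\ln\frac{q(1-\hat p)}{\hat p(1-q)}\ \ge\ \mathrm{kl}(q,\hat p)=\int_{\hat p}^q\frac{q-v}{v(1-v)}\,dv\ \ge\ \frac{(q-\hat p)^2}{2(p\vee\hat p)}.$$
The total increase is at most $\ln N$, because $w_C$ starts at $1/N$ and never exceeds one.

Say that $\vartheta\in\Theta$ *separates* an attempt if $\hat p\le\vartheta\le p-\epsilon$ or $p+\epsilon\le\vartheta\le\hat p$. In the first case, the largest grid point $\zeta\le z$ has $\sigma(\zeta)\ge\vartheta$. So the true lower claim of level $\vartheta$ with the smallest $\zeta$ exists and corrects $\hat p$ to $\vartheta$. In the second case, the same holds for the true upper claim with the largest $\zeta$. These two claims depend only on $\sigma$ and $\vartheta$, so
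$$\mathbb E\sum_{\text{attempts separated by }\vartheta}\frac{(\vartheta-\hat p)^2}{p\vee\hat p}\le4\ln N.\tag{6}$$

Give level $\vartheta$ the weight $\epsilon/(|\vartheta-\alpha|+\epsilon)$. These weights sum to at most $2(1+\ln(1/\epsilon))$.

Consider an attempt with $D(\alpha)>0$, and let $\delta=|p-\hat p|\ge4\epsilon$. The middle half of the interval between $p$ and $\hat p$ contains at least $\delta/(4\epsilon)$ levels. Each of them separates the attempt and satisfies
$$(\vartheta-\hat p)^2\ge\delta^2/16,\qquad |\vartheta-\alpha|+\epsilon\le K\delta+\delta\le2K\delta .$$
Their total weight is thus at least $1/(8K)$. The attempt therefore contributes at least $D(\alpha)/(128K)$ to the weighted sum of the left sides of (6). The lemma follows. $\square$

**Proof of Theorem 1.** Let $K\ge4$. Fix a round and condition on the past, $A_t$ and $b_t$. Let $p$ list the probabilities of the top $m$ items, and let $\tau$ be the first success in this full list. Then $\tau$ and $s$ are independent, and attempt $j$ is made with probability $\rho_jS_{j-1}$.

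Write $D_j(\alpha)$ for $D(\alpha)$ at $(p_j,\hat p_j)$, and put
$$\bar D_j=\sum_{k\le b}a_k\tilde\theta_kD_j(\tilde\theta_k),\qquad X_t=\sum_{j\le m}\rho_jS_{j-1}\big(D_j(0)+\bar D_j\big).$$
Lemma 3 and (2) give
$$\mathbb E\sum_tX_t\le2K\Lambda.\tag{7}$$

*Step 1: the cost of exploration.* A length $s<m$ has positive probability only if $g_{s+1}>0$, which forces $W_s=0$. Also $W_m=0$, so Lemma 2 always applies. Since $g_j\le c_j$, we have $G_m\le1$ and
$$\mathbb E G_s=\sum_j\frac{\eta g_j}{\eta+G_j}\le\eta\ln(1+1/\eta).\tag{8}$$

*Step 2: a single error.* For $j\in I(s)$ and any $\alpha\in[0,1]$, we claim
$$e_j\le4\epsilon+\frac{2|p_j-\alpha|}K+2D_j(0)\mathbf 1\{j\le s\}+\sqrt{2p_jD_j(0)}+2\sqrt{\alpha D_j(\alpha)}.\tag{9}$$
We may assume that $e_j$ exceeds each of the first two terms, so that $e_j=|p_j-\hat p_j|$. There are three cases.

- If $\hat p_j>2p_j$, then $j>s^*$ and hence $j\le s$. Also $e_j\ge p_j$, so $D_j(0)=e_j^2/\hat p_j\ge e_j/2$.
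- If $\hat p_j\le2p_j$ and $p_j\ge2\alpha$, then $e_j\ge p_j/K$, so $D_j(0)\ge e_j^2/(2p_j)$.
- If $\hat p_j\le2p_j$ and $p_j<2\alpha$, then $D_j(\alpha)\ge e_j^2/(4\alpha)$.

Each case gives (9).

*Step 3: averaging over levels.* Let $I_\tau=\{j\in I(s):j\le\tau\}$. The sum in Lemma 2 equals $\mathbb E_\tau\sum_{j\in I_\tau}a_je_j$. Set
$$\lambda=\eta+G_{\tau\wedge(s\vee s^*)},\qquad\text{so that}\qquad 1/\lambda\le\rho_j/\eta\quad\text{for all }j\in I_\tau .$$
If $I_\tau$ is nonempty, let $\bar a=\sum_{k\in I_\tau}a_k$. Apply (9) with $\alpha=\tilde\theta_k$, multiply by $a_ja_k/\bar a$, and sum over $j,k\in I_\tau$. The left side becomes $\sum_{j\in I_\tau}a_je_j$. We bound the five terms on the right in expectation over $s$ and $\tau$.

(a) The first is at most $8b\epsilon=2/T$.

(b) For $j<k$, the numbers $p_j-\tilde\theta_k$ and $p_k-\tilde\theta_j$ lie between $p_k-\tilde\theta_k$ and $p_j-\tilde\theta_j$, and the two pairs have the same sum. By convexity,
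$$|p_j-\tilde\theta_k|+|p_k-\tilde\theta_j|\le|p_j-\tilde\theta_j|+|p_k-\tilde\theta_k|.$$
The second term is thus at most $\frac2K\sum_{j\in I_\tau}a_j|p_j-\tilde\theta_j|$. By Lemma 1, its expectation is at most $\frac2K(\mathbb E\Delta(s)+2F)$.

(c) The third has expectation at most $4\sum_j\rho_jS_{j-1}D_j(0)$.

(d) For the fourth, the AM–GM inequality gives
$$a_j\sqrt{2p_jD_j(0)}\le\tfrac12p_j(\eta+G_j)+\tfrac4\eta\rho_jD_j(0).$$
Since $S_{j-1}p_j=\mathbb P(\tau=j)$, its expectation is at most $\frac12\mathbb E\lambda+\frac4\eta\sum_j\rho_jS_{j-1}D_j(0)$.

(e) Since $\sum_{j,k\in I_\tau}a_ja_k/\bar a^2=1$, the Cauchy–Schwarz inequality bounds the fifth by
$$2\Big(\sum_{j,k\in I_\tau}a_ja_k\tilde\theta_kD_j(\tilde\theta_k)\Big)^{1/2}\le\Big(8\sum_{j\in I_\tau}\bar D_j\Big)^{1/2}\le\frac\lambda2+\frac4\eta\sum_{j\in I_\tau}\rho_j\bar D_j .$$
Its expectation is at most $\frac12\mathbb E\lambda+\frac4\eta\sum_j\rho_jS_{j-1}\bar D_j$.

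*Step 4: summing.* Lemma 2 and $\eta\le1$ now give
$$\mathbb E\Delta(s)\le\frac2T+\frac2K\big(\mathbb E\Delta(s)+2F\big)+\frac8\eta X_t+\mathbb E\lambda+\mathbb E G_s-\mathbb E G_{\tau\wedge s^*}.$$
We have $\lambda\le\eta+G_s+G_{\tau\wedge s^*}$, so the terms $\mathbb E G_{\tau\wedge s^*}$ cancel. Using $K\ge4$, (7) and (8),
$$\mathrm{Reg}_T\le4+\frac{8FT}K+2\eta T\big(1+2\ln(1+1/\eta)\big)+\frac{32K\Lambda}\eta .\tag{10}$$
Take $K=4\eta^2T\ge4$. Since $F\le\eta^3T$, the right side is $O(\Lambda\eta T)$, and $\Lambda=O(\log^2(LbT))$. $\square$

The lower bounds use Assouad's method. A *context* is a collection of items, offered with budget $b$.

**Lemma 4.** *Take $M\le T$ contexts and links $\sigma_\omega$, $\omega\in\{\pm1\}^M$. Suppose that for each context $i$:*

- *the law of the outcome vector depends only on $\omega_i$;*
- *the two possible laws have relative entropy at most $\gamma$;*
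- *the regrets of any sequence under the two laws sum to at least $\delta$.*

*Then every algorithm has regret at least $\frac18T\delta\exp(-T\gamma/M)$ on some instance.*

*Proof.* Present each context $\lfloor T/M\rfloor$ times, and use budget zero afterwards. At least $T/2$ rounds present a context.

If $\omega$ and $\omega'$ differ only at $i$, the laws $P,P'$ of the history have relative entropy at most $T\gamma/M$. The Bretagnolle–Huber inequality states that $\int\min(dP,dP')\ge\frac12\exp(-\mathrm{KL}(P,P'))$. So in each round with context $i$, the two expected regrets sum to at least $\frac\delta2\exp(-T\gamma/M)$. Average over a uniform $\omega$. $\square$

**Proof of Theorem 2.** Let $d=1$ and $u=1$. Given an interval $\mathcal Y\subseteq[0,1]$, cut it into $M$ cells of width $h$ with midpoints $y_i$, and set
$$\sigma_\omega(z)=z_++\tfrac12\sum_{i}\omega_i\big(h/2-|z-y_i|\big)_+ .$$
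These links are non-decreasing and $\frac32$-Lipschitz. They map $y_i$ to $y_i+\omega_ih/4$, and they fix every $z\ge0$ outside the interior of $\mathcal Y$. We use throughout that sorting is optimal for each length, and that $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$.

*Part (i), large fee.* Write $\theta=1/(4b)$. The fee profile has $a_j=1$ for all $j$, $\theta_1=\theta+\phi$, and $\theta_j=\theta$ for $j\ge2$. Suppose $\phi>1/(32\sqrt T)$, and let $\mathcal Y=[\theta,\theta+\phi/(2b)]$.

Consider a list whose first probability is $x$ and whose other $b-1$ probabilities equal $y\in\mathcal Y$. Then $V(0)=0$, $V$ is non-decreasing on $\{1,\dots,b\}$, and
$$V(b)=x-\theta_1+(1-x)U(y),\qquad U(y)=(y-\theta)\sum_{k=0}^{b-2}(1-y)^k .$$
On $\mathcal Y$ we have $0\le U\le\phi/2$ and $y\le3/(8b)$. Hence
$$U'(y)=\sum_{k=0}^{b-2}(1-y)^k\Big(1-\frac{k(y-\theta)}{1-y}\Big)\ge(b-1)\cdot\frac58\cdot\frac45\ge\frac b4 .$$
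The choice $x(y)=(\theta_1-U(y))/(1-U(y))$ makes $V(b)=0$. It lies in $[\theta+\phi/2,\theta+\phi]$, so it is above $\mathcal Y$ and at most $1/2$.

Context $i$ has one item of score $x(y_i)$ and $b-1$ items of score $y_i$. Put
$$\delta=\frac12\cdot\frac b4\cdot\frac h4=\frac{\phi}{64M}.$$
If $\omega_i=1$, then $V(b)\ge\delta$, so the empty sequence loses at least $\delta$. If $\omega_i=-1$, then $V(b)\le-\delta$, so every nonempty sequence loses at least $\delta$.

The relative entropy is at most $\gamma=b(h/2)^2/(\theta/2)=\phi^2/(2M^2)$. Choose $M=\lceil(\phi^2T)^{1/3}\rceil$, which is at most $\min\{T,12(\phi^2T)^{1/3}\}$. Lemma 4 gives regret $\Omega(\phi^{1/3}T^{2/3})$. In this range of $\phi$, that is also $\Omega(\sqrt T)$.

*Part (i), small fee.* Suppose $\phi\le1/(32\sqrt T)$. Use one context, with $b$ items of score $\theta$, and one cell centered at $\theta$ of width $h=1/(2b\sqrt T)$. The common success probability is $\theta\pm\xi$, where $\xi=h/4\le\theta/2$. In both cases all $S_j\ge1/2$.

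By (1), a sequence of length $s\ge1$ loses at least $(b-s)\xi/2$ under the plus sign and at least $s\xi/2$ under the minus sign. The empty sequence loses at least $b\xi/2-\phi\ge1/(32\sqrt T)$ under the plus sign.

Lemma 4 thus applies with $\delta=1/(32\sqrt T)$ and $\gamma=b(2\xi)^2/(\theta/4)=1/T$. It gives $\Omega(\sqrt T)$, and here $\sqrt T\ge F^{1/3}T^{2/3}$.

*Part (ii), first bound.* Constants may now depend on the profile. Fix $z_0\in(\max_j\theta_j,1)$. If $\ell_b<\ell_0$, some $\theta_k$ is positive. Use one context, with $k-1$ items of score $z_0$ and one of score $\theta_k$. Use one cell inside $(0,z_0)$, centered at $\theta_k$, with width $h$ proportional to $T^{-1/2}$.

Then $V$ increases up to $k-1$, and $V(k)-V(k-1)=\pm(1-z_0)^{k-1}a_kh/4$. Lemma 4 applies with $\delta=\Omega(T^{-1/2})$ and $\gamma=O(1/T)$.

*Part (ii), second bound.* If $F>0$, choose $k$ with $\theta_k>\theta_{k+1}$. For $y$ slightly above $\theta_{k+1}$, put
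$$B(y)=a_{k+1}(y-\theta_{k+1}),\qquad x(y)=\frac{a_k\theta_k-B(y)}{a_k-B(y)} .$$
Then $a_k(x(y)-\theta_k)+(1-x(y))B(y)=0$, and $x(y)\uparrow\theta_k$ as $y\downarrow\theta_{k+1}$. We can therefore fix a nondegenerate closed interval $\mathcal Y\subset(\theta_{k+1},\theta_k)$ on which $\max\mathcal Y<x(y)<\theta_k$.

Context $i$ has $k-1$ items of score $z_0$, one of score $x(y_i)$ and one of score $y_i$. By (1), $V$ increases up to $k-1$, decreases at step $k$, and satisfies
$$V(k+1)-V(k-1)=\omega_i(1-z_0)^{k-1}(1-x(y_i))\,a_{k+1}h/4 .$$
Let $\delta=(1-z_0)^ka_{k+1}h/4$. Sequences of length at most $k$ lose at least $\delta$ when $\omega_i=1$. Sequences of length $k+1$ lose at least $\delta$ when $\omega_i=-1$. Since $\delta=\Omega(1/M)$ and $\gamma=O(1/M^2)$, taking $M=\lceil T^{1/3}\rceil$ gives $\Omega(T^{2/3})$. $\square$

**Proof of Remark 1.** Scaling by an amount in $(0,1]$ only shrinks the nonnegative regret of each round.

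For arbitrary profiles, run Algorithm 1 with the current profile and $\eta=T^{-1/3}$. In Step 3 of the proof of Theorem 1, use $\alpha=0$ throughout and drop $\bar D_j$ from $X_t$. Term (e) vanishes, and term (b) is at most $\frac2K\sum_jS_{j-1}a_jp_j\le4/K$. Hence (10) holds with $F$ replaced by $1$.

For the lower bound take $\mathcal Y=[1/4,1/2]$. Context $i$ has a single item of score $y_i$, and a profile with $\ell_0=0$, $\ell_1=-y_i$ and $r_1=1-y_i$. Apply Lemma 4 with $M=\lceil T^{1/3}\rceil$, $\delta=h/4$ and $\gamma=O(h^2)$. $\square$

## B Algorithm for the Case of Unknown Scores

Keep $\epsilon$ and $Z$ from Section 3, and write $\lfloor z\rfloor_Z$ for rounding down to $Z$. Let $K=\max\{2,(F^2T/(n\kappa))^{1/3}\}$.

Let $Q$ consist of the points of $[0,1]$ of the form $\tilde\theta_j$ or $\tilde\theta_j\pm\epsilon(1+1/K)^i$, for integers $i\ge0$. Then $|Q|=O(\kappa K\log(1/\epsilon))$. Rounding towards $\tilde\theta_j$ shows that
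$$\mathrm{dist}(q,Q)\le\epsilon+|q-\tilde\theta_j|/K\qquad\text{for all }q\in[0,1]\text{ and all }j.\tag{11}$$

An *expert* is a pair $\pi=(v,\psi)$. Here $v$ belongs to an $(\epsilon/L)$-net of the unit ball of size at most $(3L/\epsilon)^d$, and $\psi:Z\to Q$ is non-decreasing. There are at most $(|Z|+1)^{|Q|}$ such maps, so the set $\Pi$ of experts satisfies
$$\ln|\Pi|=O\big((d+\kappa K)\log^2(LbT)\big).\tag{12}$$
The expert sorts $A_t$ by decreasing $v^\top x$ and forecasts $\psi(\lfloor v^\top x\rfloor_Z)$. It runs (5) on its top $m$ items and recommends the smallest length $s_\pi$ with $W_{s_\pi}=0$.

**Lemma 5.** *Some $\pi^*=(v,\psi)$ has $\|v-u\|_2\le\epsilon/L$ and, in every round,*
$$\max_sV_{p^*}(s)-V_{p^*}(s_{\pi^*})\le16b\epsilon+4F/K,$$
*where $p^*$ lists the $m$ largest true probabilities in order.*

*Proof.* Choose such a $v$, and let $\psi(\zeta)$ be the point of $Q$ nearest to $\sigma(\zeta)$, breaking ties downwards. This map is non-decreasing.

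The $j$-th largest values of $v^\top x$ and of $u^\top x$ differ by at most $\epsilon/L$. So before rounding to $Q$, the $j$-th forecast is within $2\epsilon$ of $p_j^*$. By (11) and $K\ge2$,
$$|\hat p_j-p^*_j|\le4\epsilon+|p_j^*-\tilde\theta_j|/K .$$
For $j\le s_{\pi^*}$ we have $W_{j-1}>0$, and thus $g_j=0$. Lemmas 2 and 1 give $\Delta\le8b\epsilon+(\Delta+2F)/K$ for $\Delta=\Delta(s_{\pi^*})$. Rearrange. $\square$

> **Algorithm 2** (unknown scores).
>
> **Init:** $w_\pi=1/|\Pi|$, $\ \eta=\min\{1/(4n),\sqrt{\ln|\Pi|/(nT)}\}$, $\ \beta=2n\eta$.
>
> **For** $t=1,\dots,T$:
> 1. Get $A_t$ and $b_t$. For $j\le m$, put $\rho_j=\beta+(1-\beta)\sum_{\pi:s_\pi\ge j}w_\pi$.
> 2. For $j=1,\dots,m$, let $\mathcal U_j$ be the items not yet drawn, and let $x_{\pi,j}$ be the first of them in the order of $\pi$. Draw $x_j\in\mathcal U_j$ from the distribution $\mu_j/\rho_j$, where
> $$\mu_j(x)=\frac\beta{|\mathcal U_j|}+(1-\beta)\sum_{\pi:\,s_\pi\ge j,\ x_{\pi,j}=x}w_\pi .$$
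> 3. Independently draw $s\le m$ with $\mathbb P(s\ge j)=\rho_j$, and play $\langle x_1,\dots,x_s\rangle$.
> 4. Let $o_j$ indicate that attempt $j$ was made, let $y_j$ be its outcome, and put $\nu_j=(2-a_j)y_j+c_j$. Compute
> $$R_\pi^+=\sum_{j\le s_\pi}\frac{2o_jy_j\mathbf 1\{x_j=x_{\pi,j}\}}{\mu_j(x_j)},\qquad R_\pi^-=\sum_{j\le s_\pi}\frac{o_j\nu_j}{\rho_j}.$$
> 5. Multiply $w_\pi$ by $\exp(\eta(R^+_\pi-R^-_\pi))$ and normalize.

**Proof of Theorem 3.** At most one attempt succeeds in a round, so $\eta R_\pi^+\le2\eta n/\beta=1$. Both $R^+_\pi$ and $R_\pi^-$ are nonnegative. Applying $\exp(z)\le1+z+z^2$, valid for $z\le1$, to the total unnormalized weight gives
$$\sum_t(R^+_{\pi^*}-R^-_{\pi^*})\le\frac{\ln|\Pi|}\eta+\sum_t\sum_\pi w_\pi\Big[R^+_\pi-R^-_\pi+\eta(R_\pi^+)^2+\eta(R_\pi^-)^2\Big].\tag{13}$$

Fix a round and condition on the past, $A_t$ and $b_t$. Let $p_j=p(x_j)$ and $S_j$ refer to the random list drawn in Step 2. Given this list, $\mathbb E o_j=\rho_jS_{j-1}$. Hence
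$$\mathbb E R_\pi^+=2\,\mathbb E\sum_{j\le s_\pi}S_{j-1}p(x_{\pi,j}),\qquad \mathbb E R^-_\pi=\mathbb E\sum_{j\le s_\pi}S_{j-1}\big((2-a_j)p_j+c_j\big).\tag{14}$$

*The left side of (13).* Replace $p_j$ by $p_j^*$ one position at a time, from position $s_{\pi^*}$ back to the first. The step at $j$ changes the expected reward by $S_{j-1}(p_j^*-p_j)(r_j-r')$. Here $r'\in[-1,r_j]$ is the expected reward after $j$ failures.

Since $\max_{\mathcal U_j}p\ge p_j^*\vee p_j$ and $p(x_{\pi^*,j})\ge\max_{\mathcal U_j}p-2\epsilon$, we get
$$V_{p^*}(s_{\pi^*})\le V_p(s_{\pi^*})+2\sum_{j\le s_{\pi^*}}S_{j-1}\big(p(x_{\pi^*,j})-p_j\big)+4b\epsilon .$$
Combining this with (1), (14) and Lemma 5,
$$\mathbb E(R^+_{\pi^*}-R^-_{\pi^*})\ge\max_sV_{p^*}(s)-\ell_0-5/T-4F/K.\tag{15}$$

*The first moments in (13).* Let $\bar p_j$ be the average of $p(x)$ over $\mathcal U_j$, and put $B=\mathbb E\sum_{j\le m}S_{j-1}\bar p_j$. By (14),
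$$(1-\beta)\sum_\pi w_\pi\mathbb E R_\pi^+=2\,\mathbb E\sum_j\rho_jS_{j-1}p_j-2\beta B,$$
$$(1-\beta)\sum_\pi w_\pi\mathbb E R_\pi^-=\mathbb E\sum_j(\rho_j-\beta)S_{j-1}\big((2-a_j)p_j+c_j\big).$$
We have $\sum_jS_{j-1}((2-a_j)p_j+c_j)\le3$. So by (1), the first quantity minus the second is at most
$$\mathbb E V_p(s)-\ell_0+3\beta-2\beta B .$$

*The second moments in (13).* At most one term of $R_\pi^+$ is nonzero, so
$$(1-\beta)\sum_\pi w_\pi\mathbb E(R_\pi^+)^2\le4\,\mathbb E\sum_j\frac{o_jy_j}{\mu_j(x_j)}=4\,\mathbb E\sum_jS_{j-1}|\mathcal U_j|\bar p_j\le4nB .$$
Also $\sum_jo_j\nu_j\le3$, so the Cauchy–Schwarz inequality gives $(R_\pi^-)^2\le3\sum_{j\le s_\pi}o_j\nu_j/\rho_j^2$. Therefore
$$(1-\beta)\sum_\pi w_\pi\mathbb E(R_\pi^-)^2\le3\,\mathbb E\sum_j\frac{o_j\nu_j}{\rho_j}\le9 .$$

*Conclusion.* Multiply (13) by $1-\beta$ and take expectations. Since $4n\eta=2\beta$, the terms in $B$ cancel. Using (15) and $0\le\max_sV_{p^*}(s)-\ell_0\le2$,
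$$\mathrm{Reg}_T\le\frac{\ln|\Pi|}\eta+(5\beta+9\eta)T+\frac{4FT}K+5 .$$
If $\eta<1/(4n)$, this is $O(\sqrt{nT\ln|\Pi|}+FT/K)$. Otherwise $T\le16n\ln|\Pi|$, and the same bound follows from $\mathrm{Reg}_T\le2T$. Substituting (12) and the value of $K$ finishes the proof. $\square$

## C Further Related Work

The condition $F=0$ corresponds to the monotone case of optimal stopping [Chow and Robbins, 1961], in which looking one step ahead is optimal. The convex minorant and the word "ironing" are borrowed from Myerson [1981].

Our claims abstain on part of the score range, like the specialists of Freund et al. [1997]. For $b=1$, the feedback is that of apple tasting [Helmbold et al., 2000]. Algorithm 2 adapts Exp4 [Auer et al., 2002] to sequences of random length.

That good decisions can require less than full calibration is the theme of Kleinberg et al. [2023] and Okoroafor et al. [2025], who consider one fully observed outcome per decision. Here one decision combines several censored outcomes, and the profile determines whether the faster rate survives.

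Single-index bandits without a choice of length are also studied by Ma and Cai [2025] and by Arya and Ong [2026]. The latter exploit the fact that the best action does not depend on a shared increasing link. Zhuang et al. [2026] examine empirically how calibration helps in truncating a ranked list.

Finally, the rates in Corollary 1 also occur in the classification of finite partial monitoring games [Bartók et al., 2014]. There, the rate $T^{2/3}$ is caused by costly information. Here it persists under full information, because the best length depends on the link at a continuum of levels.
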